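# The Cost of Unit-Consistent Tensor Completion under Full Support: Sharp Sweep Counts and the Limit of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Truong and Uhlmann complete a rating tensor by repeatedly rescaling its $k$-dimensional subtensors. They prove uniqueness under a condition called full support and state that the running time is linear in the number $|\Omega|$ of observed entries. We determine the worst-case cost for $n\times\dots\times n$ tensors of fixed order $D$.

1. Halving the error takes $\Theta(n^{D-k})$ sweeps under their definition of full support, and $\Theta(n^{D-k+1})$ under the weaker definition in a related journal paper. The lower bounds hold for every update order, on noise-free ratings in $[1/2,2]$.
2. For $k=D-1$, diagonally preconditioned conjugate gradients in exact arithmetic take $\Theta(\sqrt n)$ iterations under the first definition. Under the second they take $n^{3/4}$ iterations, up to a factor $O(\sqrt{\log n})$. For matrices, these lower bounds cover every linear combination of row and column passes.
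3. A randomized algorithm based on cycle toggling reaches accuracy $\varepsilon$ in $O(|\Omega|\log(1/\varepsilon))$ operations. This holds for every $k$ under the first definition and for $k=D-1$ under the second.

## 1 Introduction

A recommender system (RS) is unit consistent if changing the unit in which a user or product is rated changes the predictions by the same factor. Nguyen, Truong and Uhlmann [1] obtain such a system from an iteration called LLI. Each step rescales one $k$-dimensional subtensor so that its observed entries have product one, and a sweep visits every subtensor once. The limit gives a unique completion when the tensor is *fully supported*, meaning that each missing entry is the only missing vertex of some box.

Scalability is one of the main attractions of the method, and its total cost is stated to be linear in the number of observations [1, 2, 3]. One sweep does have linear cost, but these papers do not bound the number of sweeps. Full support makes a small bound look plausible, since it links every missing entry to the data by a constant number of observations.

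In this paper we find how many sweeps full support guarantees and how much acceleration can save. We treat two forms of the condition. The form in [1] is equivalent to observing the last slice in every mode, and we call it *anchored*. The form in [2] allows boxes of any orientation. For fixed order $D$ and side $n$, the worst cases are as follows.

| | anchored [1] | fully supported [2] |
|---|---|---|
| LLI sweeps to halve the error, every $k$ | $\Theta(n^{D-k})$ | $\Theta(n^{D-k+1})$ |
| Conjugate gradient iterations to halve the error, $k=D-1$ | $\Theta(n^{1/2})$ | between $c\,n^{3/4}/\sqrt{\log n}$ and $C\,n^{3/4}$ |
| Operations of Algorithm 2 for accuracy $\varepsilon$ | $O(\lvert\Omega\rvert\log\frac1\varepsilon)$, every $k$ | $O(\lvert\Omega\rvert\log\frac1\varepsilon)$, $k=D-1$ |

The first row shows that LLI is not a linear-time algorithm in any format. The second concerns the case used for recommendation in [1, 2], with diagonal preconditioning and exact arithmetic. There the condition number can be of order $n^2$, so the usual estimate gives $O(n)$ iterations. The true exponent is $3/4$ because full support limits the number of small eigenvalues, and this limit can nearly be reached at all scales in a single tensor. The third row shows that the advertised running time is attainable by an algorithm that works with the boxes themselves.

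## 2 Related Works

LLI extends the matrix scaling of Rothblum and Zenios [4] to tensors [3]. In logarithms it is the method of alternating projections for fixed-effects regression, which is known to be slow on some designs [5]. Its rate is governed by stable decompositions of the fitted space [6], and our upper bound for LLI uses that standard argument. For matrices, the $n^2$ lower bound reflects the familiar bottleneck between two dense graphs. For tensors, the difficulty is to keep such a bottleneck while supplying a box for every missing entry.

For crossed random effects on suitable random designs, backfitting [7] and conjugate gradients [8] need only boundedly many iterations. Without support assumptions, the related problem of scaling arrays to prescribed sums can be exponentially ill-conditioned [9]. Lower bounds for general linear systems [10] use matrices that need not come from an observation pattern. We know of no earlier sharp iteration bounds under full support.

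Our eigenvalue estimate combines spectral embedding, as used by Lyons and Oveis Gharan [11], with path counting in the manner of Diaconis and Stroock [12]. The treatment of isolated eigenvalues follows Axelsson and Lindskog [13], and the passage from polynomials to a single hard input goes back to Greenbaum [14]. Algorithm 2 adapts the cycle-toggling solver of Kelner, Orecchia, Sidford and Zhu [15], a form of the randomized Kaczmarz method [16]. What we add there is that full support provides an analogue for tensors of a spanning tree of constant stretch.

## 3 Method

### 3.1 Problem Set Up

Fix $1\le k<D$ and put $r=D-k$ and $M=\binom Dr$. Positive constants $c,C$ depend only on $D$ and may change between occurrences. We assume that $n$ is large.

Let $X=[n]^D$, let $\Omega\subseteq X$ be the observed entries of a positive tensor $A$, and let $y=\log A$ on $\Omega$. We write $\|\cdot\|$ for the Euclidean norm over $\Omega$ and $\|\cdot\|_X$ for the norm over $X$. A subtensor $\ell$ is obtained by fixing $r$ coordinates. Its *degree* is $\Delta_\ell=|\ell\cap\Omega|$.

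Let $\mathcal V$ be the span of the indicators $1_\ell$, that is, the space of sums of functions of at most $r$ coordinates. The completion in [1] predicts $\exp f^*(x)$ at a missing entry $x$, where $f^*\in\mathcal V$ minimizes $\|y-f\|$. We call $A$ *noise-free* if $y$ is the restriction of a member of $\mathcal V$.

**Definition 1. Full Support:** A box is a product of $D$ two-element index sets. The pattern $\Omega$ is *fully supported* if every missing entry is a vertex of a box whose other vertices are observed. It is *anchored* if it contains every entry with a coordinate equal to $n$.

The first notion is Definition 3.5 of [2]. Definition 1 of [1] also requires the opposite vertex $x+s$ to have all $s_d>0$, where we let $s$ depend on $x$ as in [2]. That requirement forces $\Omega$ to be anchored. Conversely, an anchored pattern meets it with opposite vertex $(n,\dots,n)$.

We put $\beta=r$ when discussing anchored patterns and $\beta=r+1$ when discussing all fully supported patterns. Full support places an observation on every line, so $|\Omega|\ge n^{D-1}$ and all degrees are positive.

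We often use the *box identity*: if $f$ is a sum of functions of at most $m$ coordinates, then its alternating sum over an $(m+1)$-dimensional box vanishes.

For a set $S$ of $r$ modes, let $E_S$ be the orthogonal projection on $\mathbb R^\Omega$ that averages over the subtensors fixing those modes. Put $H=\sum_S E_S$. Its range is $V=\mathcal V|_\Omega$, and we list its positive eigenvalues as $\lambda_1\le\lambda_2\le\dots\le M$.

### 3.2 Algorithms

**Algorithm 1 (LLI [1], in logarithms).** Start with $f=0$. A step on $\ell$ computes the mean $\rho$ of $y-f$ over $\ell\cap\Omega$ and sets $f\leftarrow f+\rho1_\ell$. The step costs $\Delta_\ell$. A sweep makes one step on every subtensor, in a fixed order.

Let $T(\Omega)$ be the least number of sweeps after which $\|f-f^*\|\le\frac12\|f^*\|$ for every $y$.

To measure acceleration, let $K(\Omega)$ be the least $t$ such that, for every $y$, some
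$$f\in\operatorname{span}\{Hy,\dots,H^ty\}$$
satisfies the same inequality. Conjugate gradients on the normal equations, with diagonal preconditioning, finds the best such $f$ in exact arithmetic. Momentum and Chebyshev acceleration of simultaneous sweeps stay in the same span.

The second algorithm uses an interpolation operator. Let $x^S$ be the entry that agrees with $x$ on $S$ and equals $n$ elsewhere. Möbius inversion and the box identity give
$$f(x)=\sum_{|S|\le r}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(x^{S'})\qquad(f\in\mathcal V).\tag{1}$$
Call an entry a *base entry* if at most $r$ of its coordinates differ from $n$. For each missing base entry, fix an $(r+1)$-dimensional box through it whose other vertices are observed. Given $v\in\mathbb R^\Omega$, fill in the missing base entries by the box identity, and let $Rv$ be the right side of (1). Then $Rv\in\mathcal V$, and $R(f|_\Omega)=f$ for $f\in\mathcal V$. Each value $Rv(x)$ is a combination of at most $C$ values of $v$, with coefficients bounded by $C$.

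**Algorithm 2 (Box toggling).** For $x\in\Omega$, define $a_x\in\mathbb R^\Omega$ by $\langle a_x,v\rangle=v(x)-Rv(x)$. Start with $v=y$. Repeatedly choose $x\in\Omega$ uniformly and, if $a_x\neq0$, set
$$v\leftarrow v-\frac{\langle a_x,v\rangle}{\|a_x\|^2}a_x .$$
Predict $\exp Rv(x)$ at a missing entry $x$.

### 3.3 Theoretical Analyses

#### 3.3.1 Number of Sweeps

**Lemma 1. Spectral Gap:** *If $\Omega$ is fully supported, then restriction to $\Omega$ is injective on $\mathcal V$, and $\lambda_1\ge cn^{-\beta}$.*

*Proof.* Let $f\in\mathcal V$. For a missing entry $x$, apply the box identity to the face of its box spanned by the first $r+1$ modes. An observed entry is used for at most $n^{r+1}$ entries $x$. Hence $\|f\|_X^2\le Cn^{r+1}\|f\|^2$, which proves injectivity.

Suppose that $\Omega$ is anchored, and let $x,x'$ differ in one mode. As a function of the other coordinates, $f(x)-f(x')$ is a sum of functions of at most $r-1$ of them. Apply the box identity in $r$ of these other modes, with opposite coordinates $n$. It expresses $f(x)-f(x')$ as a signed sum of at most $C$ observed values. Each observed value is used for at most $Cn^{r+1}$ pairs. If $\bar f$ is the mean of $f$ on $X$, the Efron–Stein inequality gives
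$$\|f-\bar f\|_X^2\le\frac1{2n}\sum_{x,x'}(f(x)-f(x'))^2\le Cn^r\|f\|^2 ,$$
where the sum is over ordered pairs differing in one mode.

In both cases, $\|f-\bar f\|_X^2\le Cn^\beta\|f\|^2$. The orthogonal ANOVA decomposition on $X$ gives $f-\bar f=\sum_{|S|=r}f_S$, where $f_S$ depends only on the modes in $S$ and $\sum\|f_S\|_X^2=\|f-\bar f\|_X^2$. Add $\bar f$ to one summand. Since $\|\bar f\|\le\|f\|+\|f-\bar f\|_X$, we obtain $f=\sum f_S$ with $\sum\|f_S\|^2\le Cn^\beta\|f\|^2$. Therefore
$$\|f\|^2=\sum_S\langle E_Sf,f_S\rangle\le\langle f,Hf\rangle^{1/2}\,(Cn^\beta\|f\|^2)^{1/2}.\qquad\square$$

**Theorem 1. Sharp Sweep Count:** *For every order of the sweep, the maximum of $T(\Omega)$ is $\Theta(n^{D-k})$ over anchored patterns and $\Theta(n^{D-k+1})$ over fully supported patterns.*

*Moreover, each class contains a noise-free tensor with ratings in $[1/2,2]$ on which any sequence of steps of total cost at most $cn^{D+\beta}$, even if chosen adaptively, leaves at least $cn^D$ predictions wrong by a factor of at least $1+c$.*

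*Proof. Upper bound.* Let $\delta=(f^*-f)|_\Omega\in V$ be the error at the start of a sweep, and let $\rho_\ell$ be the increments during that sweep. The function $y-f^*$ has mean zero on every subtensor. Thus each step is an orthogonal projection of the error, and the sweep decreases its squared norm by $\sum_\ell\Delta_\ell\rho_\ell^2$.

Put $b=\sum_\ell|\rho_\ell|1_\ell$. The mean of $\delta$ on $\ell$ equals $\rho_\ell$ plus the mean of the earlier updates. Its absolute value is therefore at most the mean of $b$ on $\ell$. Every entry lies in $M$ subtensors, so
$$\lambda_1\|\delta\|^2\le\langle\delta,H\delta\rangle\le\langle b,Hb\rangle\le M\|b\|^2\le M^2\sum_\ell\Delta_\ell\rho_\ell^2 .$$
Each sweep multiplies the squared error by at most $1-\lambda_1/M^2$, and Lemma 1 applies.

*Examples.* In each mode, set aside a bounded number of *special* indices. Split the others into two classes of size at least $n/3$. Let $g$ be $1$ on the first class, $1-D$ on the second, and $0$ on special indices. Let $t(x)$ count the special coordinates of $x$.

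For the anchored example, let $n$ be the only special index, and put
$$F(x)=\Big(\sum_d g(x_d)\Big)\prod_{i=1}^{r-1}\Big(1-\frac{t(x)}i\Big),\qquad \Omega=\{F=0\}\cup\{t\ge1\}.$$
Expanding the product shows that $F\in\mathcal V$. An observed entry with $F\ne0$ has $t\ge r$.

For the second example, use the same $m$ special indices in every mode. Let $\sigma(x)$ be the partial assignment formed by the special coordinates of $x$. To each nonempty assignment $\sigma$ of special indices to at most $r$ modes, give an independent uniform value $\omega(\sigma)\in\{-D^2,\dots,D^2\}$. Set $\omega(\emptyset)=0$ and
$$F(x)=\sum_dg(x_d)+\sum_{\substack{\sigma\subseteq\sigma(x)\\|\sigma|\le r}}\ \sum_{\sigma'\subseteq\sigma}(-1)^{|\sigma\setminus\sigma'|}\omega(\sigma'),\qquad\Omega=\{F=0\}\cup\{t\ge r+1\}.$$
Then $F\in\mathcal V$, and $F(x)=\sum_d g(x_d)+\omega(\sigma(x))$ whenever $t(x)\le r$.

Fix $x$ with $t(x)\le r$, and fix a special index $i$ that does not occur in $x$. Consider the box with opposite vertices $x$ and $(i,\dots,i)$. Its vertices other than $x$ have distinct assignments $\sigma$, all involving $i$. They are therefore all observed with probability at least $\gamma=(2D^2+1)^{-2^D}$. These events are independent for the at least $m-r$ choices of $i$. They depend on $x$ only through its special coordinates and the classes of its other coordinates. Thus full support fails with probability at most $(m+2)^D(1-\gamma)^{m-r}$. This is below one for some $m=m(D)$, and we fix a successful $\omega$.

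In both examples $|F|\le C$, and $y=F|_\Omega$ satisfies
$$\|y\|^2\le Cn^{D-\beta}.$$
Let $Q$ consist of the entries with all coordinates in the first class. Then $|Q|\ge(n/3)^D$, and all of $Q$ is missing, with $F=D$ there. Every subtensor meeting $Q$ has degree at least $(n/3)^k$. To see this, put one free coordinate in the second class and the others in the first, which gives $F=0$.

*Lower bound.* Consider steps of total cost $W$, starting from an error $\delta$. Their increments satisfy $\sum\Delta_\ell\rho^2\le\|\delta\|^2$. By Cauchy–Schwarz, the resulting change of $f$ has $\ell_1$ norm on $Q$ at most
$$\sum_{\text{steps meeting }Q}n^k|\rho|\le3^k\sum_{\text{steps}}\Delta_\ell|\rho|\le3^k\sqrt W\,\|\delta\|.\tag{2}$$
Initially $f=0$ and $\delta=y$. If $W\le cn^{D+\beta}$, then (2) shows that $f\le D/2$ on at least half of $Q$. Multiplying $F$ by a small constant puts all ratings in $[1/2,2]$ and proves the second assertion.

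Finally, divide a run into stages of $T(\Omega)$ sweeps. Each stage costs at most $MT(\Omega)n^D$ and halves the error. By Lemma 1, $f$ converges to $F$ on $X$. Summing (2) over the stages gives
$$D|Q|\le2\cdot3^k\sqrt{MT(\Omega)n^D}\,\|y\|,$$
so $T(\Omega)\ge cn^\beta$. $\square$

For $k=1$ and full support, the required work is at least $cn^{2D}\ge c|\Omega|^2$.

#### 3.3.2 Higher Eigenvalues

In this subsection and the next two, $k=D-1$. A subtensor then corresponds to one *index* $v$ in one of the $D$ modes, and we regard indices of different modes as distinct. For a function $z$ on indices, put $Bz(x)=\sum_dz(x_d)$ for $x\in\Omega$. Let $G=B^{\mathsf T}B$, let $\Delta$ be the diagonal matrix of degrees, and put $q=n^{D-2}$.

Since $H=B\Delta^{-1}B^{\mathsf T}$, the $\lambda_j$ are the positive eigenvalues of $Gz=\lambda\Delta z$. Also
$$G_{vv}=\Delta_v,\qquad G_{uv}\le q\ \ (u\ne v),\qquad\sum_{v\ne u}G_{uv}=(D-1)\Delta_u.$$

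**Lemma 2. Few Small Eigenvalues:** *If $k=D-1$ and $\Omega$ is fully supported, then $\lambda_j\ge c\min\{j^3/n^2,\ j/n\}$ for every $j$.*

*Proof.* Lemma 1 covers bounded $j$. Assume that $j$ is large and that $\lambda:=\lambda_j\le c_0j/n$, with $c_0=c_0(D)$ small. Since $j\le Dn$, we may assume $\lambda\le1/(4D)$.

Choose $\Delta$-orthonormal eigenvectors $z_1,\dots,z_j$ for $\lambda_1,\dots,\lambda_j$. Put $\phi(v)=(z_1(v),\dots,z_j(v))$, and call $m_v=\Delta_v\|\phi(v)\|^2$ the *mass* of $v$. For every unit vector $\zeta\in\mathbb R^j$,
$$\sum_vm_v=j,\qquad\sum_v\Delta_v\langle\phi(v),\zeta\rangle^2=1,\qquad\sum_{x\in\Omega}\Big\|\sum_d\phi(x_d)\Big\|^2\le j\lambda.\tag{3}$$

*Step 1: two modes carry much mass at small degree.* The eigenvalue equation reads $(1-\lambda_i)\Delta_vz_i(v)=-\sum_{u\ne v}G_{uv}z_i(u)$. Bessel's inequality therefore gives $\Delta_vm_v\le4\sum_{u\ne v}G_{uv}^2/\Delta_u$. Summing over $v$,
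$$\sum_v\Delta_vm_v\le4D^2nq.$$
Put $\eta=1/(16D^3)$ and $\Delta_*=4D^2nq/(\eta j)$. Indices of degree above $\Delta_*$ have total mass at most $\eta j$.

The mass of mode $d$ is $M_d=\sum_{x\in\Omega}\|\phi(x_d)\|^2$. Order the modes so that $M_1\ge M_2\ge\cdots$. Then $M_1\ge j/D$, and the triangle inequality with (3) gives $\sqrt{M_1}\le\sqrt{j\lambda}+(D-1)\sqrt{M_2}$. Hence $M_2\ge4\eta j$. Call the indices of these two modes users and products.

*Step 2: choose a matrix section.* Fix the other coordinates so that the resulting section contributes $\mathcal E\le j\lambda/q$ to the last sum in (3). On this section the vector being summed has the form
$$\psi(u,p)=\phi(u)+\phi(p)+b$$
for a fixed vector $b$.

Call a user or product $v$ *good* if $\phi(v)\neq0$, $\Delta_v\le\Delta_*$, and $\|\psi\|\le\|\phi(v)\|/4$ at every observed entry of the section containing $v$. In either mode, the indices of degree at most $\Delta_*$ that are not good have mass at most
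$$16\Delta_*\mathcal E\le64D^2c_0j/\eta\le\eta j.$$
So the masses $M_U,M_P$ of the good users and good products are both at least $2\eta j\ge2$.

The good users adjacent to any fixed product $p'$ in the section have total mass at most $2$. Indeed, each of their vectors $\phi(u)$ lies within $\|\phi(u)\|/4$ of $-\phi(p')-b$. Taking $\zeta$ in that direction in (3) bounds their mass by $16/15$. The same holds with users and products exchanged.

*Step 3: route pairs through boxes.* Choose a good user $u$ and a good product $p$ independently, with probabilities proportional to mass. By full support, the section has observed entries $(u,p'),(u',p'),(u',p)$ for some $u',p'$. If $(u,p)$ is observed, take $u'=u$ and $p'=p$. In either case
$$\psi(u,p)=\psi(u,p')-\psi(u',p')+\psi(u',p).$$
By Step 2, any given pair $(u',p')$ is used with probability at most $4/(M_UM_P)$. With $Y=\mathbb E\|\phi(u)\|^2+\mathbb E\|\phi(p)\|^2$, this gives
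$$\mathbb E\|\psi(u,p)\|^2\le\frac3{16}Y+\frac{12\mathcal E}{M_UM_P}.\tag{4}$$

On the other hand, (3) and Cauchy–Schwarz give, for every unit $\zeta$,
$$\langle\mathbb E\phi(u),\zeta\rangle^2\le\mathbb E\|\phi(u)\|^2\cdot\mathbb E\frac{\langle\phi(u),\zeta\rangle^2}{\|\phi(u)\|^2}\le\frac{\mathbb E\|\phi(u)\|^2}{M_U}.$$
Thus the variance of $\phi(u)$ is at least half its second moment, and likewise for $\phi(p)$. By independence, the left side of (4) is at least $Y/2$. Finally,
$$Y\ge\frac1{M_U}\sum_{u\text{ good}}\frac{m_u^2}{\Delta_u}\ge\frac{M_U}{n\Delta_*}.$$
We conclude that
$$\frac{j\lambda}q\ge\mathcal E\ge\frac{cM_U^2M_P}{n\Delta_*}\ge\frac{cj^4}{n^2q}.\qquad\square$$

#### 3.3.3 Dense Spectra

A small eigenvalue alone does not delay conjugate gradients for long. We need one pattern whose eigenvalues are closely spaced at every scale.

**Lemma 3. Dense Spectrum:** *Let $k=D-1$. There are an anchored pattern with $N=c\sqrt n$ and a fully supported pattern with $N=cn^{3/4}/\sqrt{\log n}$ that each have the following property for some $\Lambda\in(0,1)$. Every $\tau\in[0,\pi/2]$ lies within $C/N$ of some $\tau'$ for which $\Lambda\sin^2\tau'$ is a positive eigenvalue of $H$.*

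*Proof.* Take $J=0$ in the first case and $J=\lfloor\sqrt n/\log n\rfloor$ in the second. Put $h=2J+1$. In the counts below, terms that require more than $D$ modes are absent.

*Step 1: the pattern.* We first build a bipartite graph $\mathcal G$ on $n$ users and $n$ products, with a hub user $u_0$ and a hub product $p_0$.

- For each $j\le J$, take two twin *blocks*. Each is a complete bipartite graph with $w_j=\lceil C_0N\sqrt h/j\rceil$ vertices on each side, where $C_0\ge1$ is fixed in Step 3. Designate one user and one product of each block as its *ports*.
- The hubs and ports form the *core*. Join all $h$ core users to all $h$ core products.
- Join every user outside the blocks to $p_0$, and every product outside the blocks to $u_0$.
- Among the non-hub vertices outside the blocks, place disjoint *rings*, with parameters chosen in Step 2. A ring of width $w$ and length $L\ge3$ consists of complete bipartite graphs $U_\alpha\times P_\alpha$ for $\alpha\in\mathbb Z_L$, with $w$ vertices on each side, together with perfect matchings from $U_\alpha$ to $P_{\alpha+1}$.

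For a vertex $v$ in a block, let $\pi(v)$ be that block's port on the opposite side. For any other vertex, let $\pi(v)$ be the opposite hub. Let $\Gamma\subseteq\mathcal G$ consist of the core pairs and all pairs $(u,\pi(u))$ and $(\pi(p),p)$. Then $|\Gamma|\le3n$.

In each of the modes $3,\dots,D$, name $h^2=o(n)$ *special* indices by the core pairs, and call the others *ordinary*. Put $\kappa(u,p)=(\pi(p),\pi(u))$ and $q'=(n-h^2)^{D-2}\ge q/2$. Observe $(u,p,\xi)$, for $\xi\in[n]^{D-2}$, if one of the following holds:

- (a) $(u,p)\in\mathcal G$ and all coordinates of $\xi$ are ordinary;
- (b) $(u,p)\in\Gamma$;
- (c) some coordinate of $\xi$ equals $\kappa(u,p)$.

For a missing entry, take the opposite vertex $(\pi(p),\pi(u),\kappa(u,p),\dots,\kappa(u,p))$. It differs from the missing entry in every mode, and every other vertex of the box satisfies (b) or (c). So the pattern is fully supported. If $J=0$, it is anchored once the hubs and the single special index are labelled $n$.

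*Step 2: rings supply the larger eigenvalues.* Every vertex of a ring of width $w$ has degree $Wq'$, where
$$W=w+1+a,\qquad a=\frac{q+(n-1)\big(q-(n-1)^{D-2}\big)}{q'}\in[1,2D].$$
For a user $u$ and a product $p$ of the ring, $G_{up}$ equals $q'1_{\mathcal G}(u,p)$ plus a constant.

Let $\theta$ be a nonzero multiple of $2\pi/L$ modulo $2\pi$. Consider the two-dimensional space of vectors that are proportional to $e^{\mathrm i\alpha\theta}$ on the $U_\alpha$ and on the $P_\alpha$, with separate constants, and vanish elsewhere. Rotating the ring preserves $\Omega$ and fixes all other indices, so $Gz$ vanishes outside the ring for these vectors. The constant part of $G_{up}$ contributes zero. Hence $\Delta^{-1}G$ acts on this space with diagonal entries $1$ and off-diagonal entries $(w+e^{\pm\mathrm i\theta})/W$. One eigenvalue is
$$\lambda(\theta)=1-\frac{|w+e^{\mathrm i\theta}|}W .$$
As $\theta$ varies continuously, this function covers $[a/W,(a+2)/W]$.

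Use rings of widths $b_1=2$ and $b_{i+1}=b_i+\lfloor2W_i/a\rfloor$, where $W_i=b_i+1+a$. Then
$$1+1/a\le W_{i+1}/W_i\le1+2/a.$$
Stop at the first $i$ with $a/W_i\le((J+1)/N)^2$. The corresponding intervals cover $[((J+1)/N)^2,\Lambda]$, where $\Lambda=(a+2)/(a+3)$. Give ring $i$ the length $L_i=2+\lceil N/\sqrt{W_i}\rceil$.

Write $\lambda(\theta)=\Lambda\sin^2\tau(\theta)$. On ring $i$ we have $\sin\tau\ge\sqrt{a/W_i}$ and $|\lambda'|\le1/W_i$. For $i\ge2$ we also have $\cos^2\tau\ge1/(a+1)$. For $i=1$, the identity $|2+e^{\mathrm i\theta}|^2=1+8\cos^2(\theta/2)$ gives $|\lambda'|\le C|\cos(\theta/2)|\le C\cos\tau$. In all cases $\tau(\theta)$ has Lipschitz constant at most $C/\sqrt{W_i}$. Every $\theta$ is within $2\pi/L_i$ of an allowed value. This proves the required density wherever $\Lambda\sin^2\tau\ge((J+1)/N)^2$.

The $W_i$ grow geometrically, so the rings use at most $CN^2/(J+1)$ vertices. The blocks use at most $CN\sqrt J\log n$. If the constant in $N$ is small, together they use at most half of each side.

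*Step 3: each pair of twins has a small eigenvalue.* Fix $j\le J$ and write $w=w_j$. We have $w\ge c\sqrt n\ge h$.

Swapping the twin blocks, and renaming the special indices accordingly, preserves $\Omega$. The space $Z_j$ of vectors that are odd under this swap is therefore invariant under $\Delta^{-1}G$. It follows that
$$\mu_j=\min_{0\ne z\in Z_j}\frac{\|Bz\|^2}{z^{\mathsf T}\Delta z}$$
is an eigenvalue. Vectors in $Z_j$ are supported on the two blocks and on the at most $4h$ special indices per mode whose names involve their ports.

Let $g$ be $1$ on the first twin, $-1$ on the second, and $0$ elsewhere. Define $z\in Z_j$ by $z(u)=g(u)$ on users, $z(p)=-g(p)$ on products, and $z(u',p')=g(u')-g(p')$ on special indices. Since $g\circ\pi=g$,
$$z(u)+z(p)+z(\kappa(u,p))=0.$$
An observed entry with $Bz\ne0$ must be of one of three kinds.

- It lies over a core pair with $g(u)\ne g(p)$. There are at most $4hq$ such entries.
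- It satisfies (b) and has a special coordinate with $z\ne0$. There are at most $3n\cdot4hD\cdot n^{D-3}$ of these.
- It satisfies (c) and has a further special coordinate with $z\ne0$. There are at most $n^2\cdot4hD^2\cdot n^{D-4}$ of these.

Thus $\|Bz\|^2\le Chq$, whereas $z^{\mathsf T}\Delta z\ge w^2q'$. For a suitable $C_0=C_0(D)$, we obtain $\mu_j\le Ch/w^2\le(j/N)^2$.

*Step 4: move that eigenvalue into position.* A *move* adds to $\mathcal G$ an edge $(u,p_0)$, for an unused non-port user $u$ of the first twin, together with its image under the swap. We leave $\Gamma$ and $\pi$ unchanged.

A move preserves full support and all the symmetries above. The ring eigenvectors and the vectors of the other spaces $Z_{j'}$ vanish at every coordinate of the new entries. Their eigenvalues are therefore unaffected.

We make at most $\lfloor w/2\rfloor$ moves, so at least $w/2$ users are available before each move. Choose the one that minimizes $|z(u)|$ for a current minimizer $z$. Then $z^{\mathsf T}\Delta z\ge w^2q'z(u)^2$. The move increases $\|Bz\|^2$ by $2q'z(u)^2$ and does not decrease the denominator. So $\mu_j$ increases by at most $2/w^2$.

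After $\lfloor w/2\rfloor$ moves, every $z\in Z_j$ satisfies
$$\|Bz\|^2\ge cq\sum_vz(v)^2.\tag{5}$$
To verify (5), we account for the indices in turn.

- For a used user $u$, the $q'$ new entries have $Bz=z(u)$.
- Assign the products of each twin to its used users, at most three to each. Each assigned pair has $q'$ entries with $Bz=z(u)+z(p)$, which controls the products. A perfect matching inside each twin then controls all users.
- For a special index $s$, take the entries $(u,p_0,\xi)$ with $u$ outside all blocks and with $s$ the only special coordinate. There are at least $q/4$ of these, and $Bz=z(s)$ on each.

Every index in the support of $Z_j$ has degree at most $Cwq$. For a block vertex, (a) and (b) contribute at most $(w+h+1)q$, and (c) contributes at most $Dq$. For a special index $s$, (b) contributes at most $3q$. At most $wn$ pairs have $\kappa(u,p)=s$, so (c) contributes at most $(w+D)q$.

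Consequently (5) gives $\mu_j\ge c/w_j$ after all the moves. This exceeds $(j/N)^2$, because $w_j(j/N)^2\le CJ\sqrt h/N\to0$. Stop as soon as $\mu_j\ge(j/N)^2$. Since $2/w_j^2\le2j/N^2$, we then have
$$j/N\le\sqrt{\mu_j}\le(j+1)/N.$$

Do this for every $j\le J$. Each point of $[0,(J+1)/N]$ is now within $2/N$ of some $\sqrt{\mu_j}$ or of the right endpoint, which Step 2 covers. On this range $\tau$ is a Lipschitz function of $\sqrt\lambda$, so the proof is complete. $\square$

#### 3.3.4 Limit of Acceleration

**Theorem 2. Optimal Acceleration:** *Let $k=D-1$. The maximum of $K(\Omega)$ over anchored patterns is $\Theta(\sqrt n)$. Over fully supported patterns,*
$$\frac{c\,n^{3/4}}{\sqrt{\log n}}\le\max_\Omega K(\Omega)\le C\,n^{3/4}.$$
*The lower bounds hold on noise-free inputs. For $D=2$, they also hold if $f$ may be any linear combination of the vectors obtained from $y$ by between one and $t$ applications of the row and column averages $E_1,E_2$, in any order.*

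*Proof.* The errors available after $t$ iterations are the vectors $P(H)f^*$, where $\deg P\le t$ and $P(0)=1$.

*Upper bounds.* Define a polynomial $\Psi_m$ of degree $m-1$ by
$$\Psi_m(D\sin^2\tau)=\Big(\frac{\sin m\tau}{m\sin\tau}\Big)^2.$$
Then $\Psi_m(0)=1$, and $0\le\Psi_m(\lambda)\le D/(m^2\lambda)$ on $(0,D]$. For anchored patterns, Lemma 1 allows us to take $P=\Psi_m$ with $m=O(\sqrt n)$.

For fully supported patterns, let $s=\lceil\sqrt n\rceil\le\dim V$. By Lemma 2, there is $b=c/\sqrt n$ such that $\lambda_j\ge b(j/s)^3$ for $j\le s$. Put
$$P(\lambda)=\Psi_m(\lambda)^s\prod_{j=1}^s\Big(1-\frac\lambda{\lambda_j}\Big),\qquad m=\Big\lceil\sqrt{2e^3D/b}\,\Big\rceil.$$
This polynomial vanishes at $\lambda_1,\dots,\lambda_s$. At any later eigenvalue $\lambda$, the product over $j$ has absolute value at most
$$(\lambda/b)^s(s^s/s!)^3\le(e^3\lambda/b)^s.$$
Thus $|P|\le2^{-s}$ on the positive spectrum, and $\deg P\le sm=O(n^{3/4})$.

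*Lower bounds.* Take a pattern from Lemma 3, and let $\Sigma$ be its set of distinct eigenvalues in $(0,\Lambda]$. Suppose that $P(0)=1$, $\deg P\le t$, and $|P|\le3/4$ on $\Sigma$.

The function $P(\Lambda\sin^2\tau)$ is a trigonometric polynomial of degree at most $2t$. Its maximum modulus $m\ge1$ is attained in $[0,\pi/2]$. Bernstein's inequality bounds its derivative by $2tm$. Lemma 3 now gives $m\le3/4+2tmC/N$, and hence $t\ge N/(8C)$.

Fix a smaller $t$. The minimax theorem gives probabilities $\nu_\lambda$ on $\Sigma$ such that
$$\sum_{\lambda\in\Sigma}\nu_\lambda P(\lambda)^2\ge9/16\qquad\text{whenever }\deg P\le t,\ P(0)=1.\tag{6}$$
For unit eigenvectors $v_\lambda$, the input $y=\sum\sqrt{\nu_\lambda}\,v_\lambda$ lies in $V$, has norm one, and satisfies $\|P(H)y\|\ge3/4$ for all these $P$.

*Arbitrary words for matrices.* Let $D=2$, $E^\perp=I-E_2$, and $Z=(I-H)^2$. Direct expansion shows that $Z$ commutes with $E_1$ and $E_2$, that $ZE_1=E_1E_2E_1$, and that $E^\perp E_1y=(I-Z)y$ whenever $E_2y=0$.

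For $\lambda\in\Sigma$, we have $E^\perp v_\lambda\ne0$, since otherwise $\lambda=\langle v_\lambda,Hv_\lambda\rangle\ge1$. These vectors are orthogonal, because they are eigenvectors of $Z$ with distinct eigenvalues $(1-\lambda)^2$. Take
$$y=\sum_\lambda\sqrt{\nu_\lambda}\,\frac{E^\perp v_\lambda}{\|E^\perp v_\lambda\|}\in V.$$
If $\mathsf w$ is a nonempty word in $E_1,E_2$, then $E^\perp\mathsf wy=0$ unless $\mathsf w$ reduces to $(E_1E_2)^iE_1$. In that case $E^\perp\mathsf wy=Z^i(I-Z)y$.

So if $f$ uses words of length less than $t$, then $E^\perp(y-f)$ is obtained by multiplying the components of $y$ by $P(\lambda)$, for some $P$ with $P(0)=1$ and $\deg P\le t$. By (6), $\|y-f\|\ge3/4$. $\square$

#### 3.3.5 Linear-Time Completion

**Theorem 3. Linear Time:** *Suppose that $\Omega$ is anchored, or that it is fully supported and $k=D-1$. For $0<\varepsilon\le1/2$, Algorithm 2 uses $O(|\Omega|\log(1/\varepsilon))$ operations to reach*
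$$\mathbb E\max_{x\in X}|Rv(x)-f^*(x)|^2\le\varepsilon^2\|y-f^*\|^2.$$
*Each prediction then takes $O(1)$ operations. The same holds for any $k$ and any fully supported pattern if boxes for the missing base entries are supplied.*

*Proof.* There are $O(n^r)=O(|\Omega|)$ base entries. In an anchored pattern they are all observed.

If $r=1$, the base entries lie on the $D$ lines through $(n,\dots,n)$. Regard each line as the last column of a matrix section. By full support, every row is joined to that column by a path of at most three observed entries. One breadth-first search per section finds all the required boxes. Once the boxes are known, radix sorting locates their vertices among the observations. Thus $R$ can be set up in $O(|\Omega|)$ operations, and each step costs $O(1)$.

Every $a_x$ is orthogonal to $V$, as is $y-f^*$. Hence $\delta=v-f^*|_\Omega$ stays orthogonal to $V$, and $\langle a_x,v\rangle=\langle a_x,\delta\rangle$. Since $(R\delta)|_\Omega\in V$,
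$$\sum_{x\in\Omega}\langle a_x,\delta\rangle^2=\|\delta-R\delta\|^2=\|\delta\|^2+\|R\delta\|^2\ge\|\delta\|^2.$$
Also $\|a_x\|^2\le C$. Each step therefore multiplies $\mathbb E\|\delta\|^2$ by at most $1-1/(C|\Omega|)$. The claim follows from $|Rv(x)-f^*(x)|=|R\delta(x)|\le C\|\delta\|$. $\square$

## 4 Recommendation System Procedure

The recommendation procedures in [1] take $k=D-1$, with either a user–product matrix or a user–feature–product tensor. The three theorems give the following.

**Corollary 1. Cost for 2D and 3D Tensors:** *Let $D\in\{2,3\}$ and $k=D-1$. Over fully supported tensors of side $n$, halving the error requires $\Theta(n^2)$ LLI sweeps in the worst case, and $n^{3/4-o(1)}$ iterations of diagonally preconditioned conjugate gradients in exact arithmetic. Algorithm 2 reaches the accuracy in Theorem 3 with $O(|\Omega|\log(1/\varepsilon))$ operations.*

The 3D procedure in [1] reports the maximum rating over features. Taking a maximum does not increase the uniform error in logarithms, so the guarantee for Algorithm 2 carries over.

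Algorithm 2 is also exactly unit consistent at every step. Adding $f\in\mathcal V$ to $y$ leaves every $\langle a_x,v\rangle$ unchanged. For the same random choices, it therefore adds exactly $f$ to $Rv$.

## 5 Results and Discussion

These are worst-case results, and they are compatible with the fast convergence reported on MovieLens in [1]. They show that full support cannot explain that speed. The hard inputs have bounded ratings and an exact, unique completion. In Theorem 1, LLI spends a polynomial number of sweeps with a constant fraction of its predictions wrong by a constant factor.

The exponent $3/4$ comes from a balance between two ways of supplying boxes. Connecting every vertex of a community to a hub produces the term $j/n$ in Lemma 2. Connecting communities through a few ports produces the term $j^3/n^2$. The terms meet at $j=\sqrt n$, and the construction in Lemma 3 uses one mechanism on each side of this point, up to logarithms.

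## 6 Conclusion and Future Work

We have determined the worst-case sweep count of LLI for every fixed order and subtensor dimension, under both definitions of full support. For $k=D-1$, we have also determined the exponent of conjugate gradient acceleration and shown that the completion itself can be computed in linear time at fixed accuracy.

Several questions remain. Theorem 2 leaves a factor $\sqrt{\log n}$ and does not treat $k\le D-2$. For $D\ge3$, its lower bounds concern polynomials in $H$ and do not cover arbitrary products of the individual averages. Finally, for $k\le D-2$ and patterns that are not anchored, we do not know how to find the boxes needed by Algorithm 2 in linear time in general.
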